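\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\R{{\bf R}}
\def\P{{\bf P}}
\def\E{{\bf E}}
\def\H{{\bf H}}
\def\Var{{\rm Var}}
\def\ep{\varepsilon}

\title{A short proof of the two-sided inequalities for the density maximum of a weighted sum of chi-square variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of the two-sided estimate of Bobkov, Naumov and Ulyanov for the maximum of the density of a positively weighted sum of independent central chi-square variables. No cases are distinguished according to the sizes of the weights, and both of their constants are improved. The upper bound comes from conditioning on one polar angle and replacing a one-sided exponential function by a two-sided one. The lower bound comes from the probability of a single interval. The companion estimate for non-central variables is also reproved. As in the original, its upper half assumes that no squared weight exceeds one third of the sum of the squared weights.
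\end{abstract}

\section{Introduction}

To compare the masses that two Gaussian measures give to a ball, one needs to know how much mass can lie near a sphere. Let $Z$ be a centred Gaussian element of a Hilbert space $\H$, with covariance eigenvalues $\lambda_1\ge\lambda_2\ge\dots$ and $\lambda_2>0$, and let $g(x,a)$ be the density of $\|Z-a\|^2$, $a\in\H$. The comparison theorems of G\"otze, Naumov, Spokoiny and Ulyanov \cite{GNSU} rest on their estimate
\begin{equation}\label{gnsu}
\sup_{x>0} g(x,a)\le c\,(\Lambda_1\Lambda_2)^{-1/4},
\qquad \Lambda_j=\sum_{k\ge j}\lambda_k^2,
\end{equation}
in which $c$ is an absolute constant.

Bobkov, Naumov and Ulyanov \cite{BNU} showed that for $\H=\R^n$ and $a=0$ this estimate can be reversed, and gave explicit constants in both directions. After treating $n\le2$, their proof considers three ranges of $(\lambda_1,\lambda_2)$ for the upper bound and two ranges of $\lambda_1$ for the lower bound. It combines a minimization over the extreme points of a polytope, Fourier inversion, a variance inequality, and upper and lower estimates for a convolution with a singular density. Chasapis, Singh and Tkocz \cite{CST} extended this scheme to gamma variables. They observed that majorization can replace the extreme points, and kept the division into cases.

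Further upper bounds for densities and concentration functions of Gaussian quadratic forms have been obtained by Choudhary and Kuchibhotla \cite{CK}, Wang \cite[Appendix~B]{Wang} and Zhilova \cite[Theorem~7.1]{Zh}. As pointed out in \cite{CK}, the modulus of the characteristic function cannot by itself yield the theorem of \cite{BNU}. It is the same for the sum and for the difference of two independent $\chi^2_1$ variables, and the difference has an unbounded density.

In this note each half of the central estimate is proved by one argument for all weights, see Theorem~\ref{t1}. Given the polar angle of the first two Gaussian coordinates, their contribution to the sum is an exponential variable, whose scale is at least as large as every remaining weight. The jump of the exponential density at zero makes its Fourier transform non-integrable. Adding the mirror image of that density removes the jump and can only increase a convolution. It then remains to estimate one integral and to average over the angle. The lower bound needs only independence and Chebyshev's inequality. The non-central result of \cite{BNU} is recovered in Theorem~\ref{t2}. Our aim is a simple proof, and we do not claim that the constants are the best available.

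\section{Main results}

Throughout, $Z_1,Z_2,\dots$ are independent $N(0,1)$ variables and $\lambda_1\ge\dots\ge\lambda_n>0$. Put
$$
W_0=\sum_{k=1}^n\lambda_kZ_k^2,\qquad A_j=\sum_{k=j}^n\lambda_k^2,
$$
an empty sum being zero. We write $M(\eta)$ for the essential supremum of the density of a random variable $\eta$. For the sums in the two theorems, whose densities are continuous on $(0,\infty)$, this is the ordinary supremum.

\begin{theorem}\label{t1}
For all $\lambda_1\ge\dots\ge\lambda_n>0$,
\begin{equation}\label{main}
\frac1{15}\,(A_1A_2)^{-1/4}\le M(W_0)\le\sqrt{\frac3\pi}\;(A_1A_2)^{-1/4}.
\end{equation}
\end{theorem}

This contains Theorem~1 of \cite{BNU}, where the constants are $1/(4e^2\sqrt{2\pi})<1/15$ and $2/\sqrt\pi>\sqrt{3/\pi}$. For $n=1$ all three members of (\ref{main}) are infinite, since $A_2=0$ and the density of $Z_1^2$ is unbounded.

For a shift $a\in\R^n$, put
$$
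W_a=\sum_{k=1}^n\lambda_k(Z_k-a_k)^2,\qquad B_1=\sum_{k=1}^n\lambda_k^2a_k^2 .
$$

\begin{theorem}\label{t2}
Suppose that $\lambda_1^2\le A_1/3$. Then, for every $a\in\R^n$,
$$
\frac1{4\sqrt3}\,\frac1{\sqrt{A_1+B_1}}\le M(W_a)\le\frac1{\sqrt{A_1+B_1}}.
$$
The lower bound does not require the hypothesis on $\lambda_1$.
\end{theorem}

This is Theorem~2 of \cite{BNU}, with the upper constant $1$ in place of $2$.

\section{Auxiliary results}

The first lemma is classical, see Moriguti \cite{Mor} and Statulyavichus \cite{St}. We need it only for the lower bound in Theorem~\ref{t2}, and we recall the argument given in \cite{BNU}.

\begin{lemma}\label{lvar}
If $\eta$ has a density and a finite variance, then $M^2(\eta)\,\Var(\eta)\ge1/12$.
\end{lemma}

\begin{proof}
We may suppose that $M=M(\eta)$ is finite. Since $\P\{|\eta-\E\eta|>x\}\ge1-2Mx$,
\[
\Var(\eta)\ge\int_0^{1/(2M)}2x\,(1-2Mx)\,dx=\frac1{12M^2}.\qedhere
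\]
\end{proof}

Both upper bounds use the following routine estimate. Its central case is a version of Lemma~3 in \cite{BNU} with a real exponent.

\begin{lemma}\label{lchar}
Let $V=\sum_k\alpha_k(Z_k-a_k)^2$ be a finite sum with $0\le\alpha_k\le1$, and put $A=\sum_k\alpha_k^2$, $B=\sum_k\alpha_k^2a_k^2$. Then
$$
|\E\,e^{itV/2}|\le(1+t^2)^{-A/4}\exp\Big\{-\frac{Bt^2}{2(1+t^2)}\Big\},\qquad t\in\R.
$$
\end{lemma}

\begin{proof}
The Gaussian integral
\begin{equation}\label{cf}
\E\,e^{it(Z_1-b)^2/2}=(1-it)^{-1/2}\exp\Big\{\frac{b^2}2\Big(\frac1{1-it}-1\Big)\Big\},\qquad b\in\R,
\end{equation}
gives
$$
|\E\,e^{itV/2}|=\prod_k(1+\alpha_k^2t^2)^{-1/4}
\exp\Big\{-\frac{\alpha_k^2a_k^2t^2}{2(1+\alpha_k^2t^2)}\Big\}.
$$
Use Bernoulli's inequality $1+\alpha_k^2t^2\ge(1+t^2)^{\alpha_k^2}$ in the first factor, and $1+\alpha_k^2t^2\le1+t^2$ in the second.
\end{proof}

The next lemma is the main step. Passing to a majorant with an integrable Fourier transform is a device familiar from Esseen's inequality for concentration functions \cite{Ess}. Here it is applied to the density of one summand.

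\begin{lemma}\label{lexp}
Let $\mu>0$, let $V=\sum_k\alpha_kZ_k^2$ be a finite, possibly empty, sum with $0\le\alpha_k\le\mu$, and put $A=\sum_k\alpha_k^2$. If $R$ is a $\chi^2_2$ variable independent of $V$, then
$$
M(\mu R+V)\le\frac1{\sqrt{\pi(\mu^2+A)}}.
$$
\end{lemma}

\begin{proof}
Rescale so that $\mu=1$. The density of $R$ satisfies
$$
\frac12\,e^{-x/2}\,{\bf 1}_{\{x>0\}}\le\frac12\,e^{-|x|/2}
=\frac1{2\pi}\int_{-\infty}^\infty\frac{e^{-itx/2}}{1+t^2}\,dt,
$$
by the formula for the characteristic function of the Cauchy law. Replace $x$ by $x-V$ and take expectations. The left side becomes the density of $R+V$, so Lemma~\ref{lchar} with $B=0$ yields
$$
M(R+V)\le\frac1\pi\int_0^\infty\frac{dt}{(1+t^2)^{1+A/4}}.
$$
Substituting $1+t^2=e^{2v}$ and using $\sinh v\ge v$, we see that the right side equals
\[
\frac1\pi\int_0^\infty\frac{e^{-(1+A)v/2}}{\sqrt{2\sinh v}}\,dv
\le\frac1\pi\int_0^\infty\frac{e^{-(1+A)v/2}}{\sqrt{2v}}\,dv
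=\frac1{\sqrt{\pi(1+A)}}.\qedhere
\]
\end{proof}

\noindent{\bf Remark.} The last display amounts to the known inequality $\Gamma(x+1)/\Gamma(x+\frac12)\ge\sqrt{x+1/4}$ at $x=A/4$, see Watson \cite{Wat}.

\section{Proofs of main results}

\begin{proof}[\bf Proof of Theorem \ref{t1}]
Let $n\ge2$. We begin with the upper bound. Write $(Z_1,Z_2)=\sqrt R\,(\cos\theta,\sin\theta)$. Then $R$ is a $\chi_2^2$ variable, $\theta$ is uniform on $[0,2\pi)$, and $R,\theta,Z_3,\dots,Z_n$ are independent. In these coordinates
$$
W_0=\mu R+\sum_{k=3}^n\lambda_kZ_k^2,\qquad
\mu=\lambda_1\cos^2\theta+\lambda_2\sin^2\theta\ge\lambda_2 .
$$
The density of $W_0$ is the average of its conditional densities given $\theta$, and Lemma~\ref{lexp} applies to each of them. Hence
$$
M(W_0)\le\E\,\frac1{\sqrt{\pi(\mu^2+A_3)}}.
$$
For $j=1,2$ we have $A_j\le2\lambda_j^2+A_3$, so $\sqrt{A_j}\le\sqrt2\,\lambda_j+\sqrt{A_3}$. Together with the Cauchy--Schwarz inequality, this gives
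$$
\sqrt{A_1}\cos^2\theta+\sqrt{A_2}\sin^2\theta
\le\sqrt2\,\mu+\sqrt{A_3}\le\sqrt{3(\mu^2+A_3)}.
$$
Therefore, with $u=\tan\theta$,
$$
M(W_0)\le\sqrt{\frac3\pi}\cdot\frac2\pi\int_0^\infty\frac{du}{\sqrt{A_1}+\sqrt{A_2}\,u^2}
=\sqrt{\frac3\pi}\;(A_1A_2)^{-1/4}.
$$

For the lower bound, put $\ep=(A_2/A_1)^{1/4}\le1$ and $U=\sum_{k=2}^n\lambda_kZ_k^2$, so that $\Var(U)=2A_2$. The normal density decreases on $[0,\infty)$, and Chebyshev's inequality may be applied to $U$ as in \cite{BNU}. Thus
$$
\P\{|Z_1|\le\ep\}\ge\ep\,\P\{|Z_1|\le1\}\ge\frac{2\ep}3,
\qquad
\P\big\{|U-\E U|\le2\sqrt{A_2}\big\}\ge\frac12 .
$$
These two events are independent, and on the first one $0\le\lambda_1Z_1^2\le\sqrt{A_1}\,\ep^2=\sqrt{A_2}$. When both occur, $W_0=\lambda_1Z_1^2+U$ lies in the interval $[\E U-2\sqrt{A_2},\,\E U+3\sqrt{A_2}]$. Consequently
$$
5\sqrt{A_2}\;M(W_0)\ge\frac\ep3,
$$
which is the left inequality in (\ref{main}).
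\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{t2}]
As in \cite{BNU}, the lower bound is Lemma~\ref{lvar} combined with $\Var(W_a)=2A_1+4B_1\le4(A_1+B_1)$.

For the upper bound, rescale so that $A_1=3$. The hypothesis then says that all $\lambda_k\le1$. By Lemma~\ref{lchar} and the inequality $e^{-x}\le(1+4x/3)^{-3/4}$, $x\ge0$,
$$
|\E\,e^{itW_a/2}|\le\Big(1+t^2+\frac23B_1t^2\Big)^{-3/4}
\le\Big(1+\frac{A_1+B_1}3\,t^2\Big)^{-3/4}.
$$
Since $\int_0^\infty(1+u^2)^{-3/4}\,du\le\int_0^\infty\min(1,u^{-3/2})\,du=3$, Fourier inversion gives
\[
M(W_a)\le\frac1{2\pi}\int_0^\infty|\E\,e^{itW_a/2}|\,dt
\le\frac{3\sqrt3}{2\pi}\,\frac1{\sqrt{A_1+B_1}}
<\frac1{\sqrt{A_1+B_1}}.\qedhere
\]
\end{proof}

\noindent{\bf Remark.} Theorem~\ref{t1} also yields (\ref{gnsu}), with $c=\sqrt{3/\pi}$. The exponential factor in (\ref{cf}) is a compound Poisson characteristic function, which expresses the classical fact that $(Z_1-b)^2$ is distributed as $Z_1^2$ plus an independent variable. So, whenever $\lambda_n>0$, the variable $\|Z-a\|^2$ is distributed as $\sum_{k\le n}\lambda_kZ_k^2$ plus an independent variable. An independent summand does not increase $M$. It remains to apply (\ref{main}) and let $n$ increase to the rank of the covariance operator, finite or infinite.

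\end{document}
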